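# ON THE INDEX POLICY FOR RESTLESS BANDITS WITHOUT A GLOBAL ATTRACTOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n$ identical indexable projects, of which a fixed fraction must be active. They move in continuous time on a finite state space, irreducibly under every policy. Weber and Weiss proved that Whittle's index policy is asymptotically optimal if every solution of its fluid equation tends to the equilibrium. We show that it suffices for the solutions starting in a certain set $E$, defined by a deterministic variational condition, to earn the relaxed optimal reward on average. This condition is necessary and sufficient for the policy to remain asymptotically optimal when an adversary may alter the states of $o(n)$ projects at each integer time. When it fails we find the limiting worst-case loss. Nothing is assumed about the limit sets of the fluid equation. A four-state example shows that the condition is strictly weaker than global attraction. In it the equilibrium is locally but not globally attracting on two intervals of values of the active fraction. Whittle's conjecture holds on one of them, with exponentially small error, and fails on the other.

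FLUID LIMIT; LARGE DEVIATIONS; MAX-BALANCE; METASTABILITY; WHITTLE INDEX

## 1. Restless bandits and Whittle's conjecture

Whittle (1988) proposed a simple rule for sharing effort among projects which go on changing while they are neglected. We study it in the model of Weber and Weiss (1990). There are $n$ projects, each with states $1,\dots,k$. A project in state $j$ may be active ($a=1$) or passive ($a=2$). It then earns reward at rate $g(j,a)$ and jumps to $l\ne j$ at rate $q^a_{jl}$. Every stationary policy is assumed to make a single project irreducible. Exactly $\alpha n$ projects must be active, where $0<\alpha<1$. If $\alpha n$ is not an integer, one project receives the appropriate mixture of the two actions.

When passivity earns a subsidy $\nu$, the optimality equation for one project is

$$\gamma(\nu)=\max\Big\{g(j,1)+\sum_l q^1_{jl}(f_l-f_j),\ \ \nu+g(j,2)+\sum_l q^2_{jl}(f_l-f_j)\Big\}.\tag{1}$$

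**Definition.** *The project is indexable if there are numbers $\nu(j)$ such that the passive action attains the maximum in state $j$ exactly when $\nu\ge\nu(j)$.*

Like Weber and Weiss, we assume indexability with $\nu(1)<\dots<\nu(k)$. The *index policy* activates the projects of largest index. Its long-run average reward, from an arbitrary initial state, is denoted by $R^{(n)}_{\rm ind}(\alpha)$.

Suppose the constraint is imposed only on average. It is then optimal to make a project passive below some state $i$ and active above it, and to randomize in $i$. This *relaxed policy* has an equilibrium distribution $\pi$ and a reward per project $r(\alpha)$, which no feasible policy can exceed.

**Conjecture** (Whittle (1988)).

$$\varepsilon_n:=r(\alpha)-R^{(n)}_{\rm ind}(\alpha)/n\to0\quad\text{as } n\to\infty.\tag{2}$$

Let $\Delta$ be the simplex of probability vectors, with norm $|z|=\frac12\sum_j|z_j|$. Interiors and boundaries are relative to $\Delta$. If the proportions of projects in the various states are $z$, the index policy activates a mass $y_j(z)=\min\{z_j,(\alpha-\sum_{l>j}z_l)^+\}$ in state $j$. Put

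$$\lambda_{jl}(z)=y_j(z)q^1_{jl}+(z_j-y_j(z))q^2_{jl},$$

and let $e_{jl}$ be the $l$th unit vector minus the $j$th. The vector of proportions $Z_n(t)$ jumps by $e_{jl}/n$ at rate $n\lambda_{jl}(Z_n(t))$. Its fluid equation is

$$dz/dt=F(z)=\sum_{j\ne l}\lambda_{jl}(z)e_{jl}.\tag{3}$$

We write $\Phi_t x$ for the solution starting at $x$. The field $F$ is Lipschitz and vanishes at $\pi$. It is affine on

$$C_i=\Big\{z\in\Delta:\ \sum_{j>i}z_j\le\alpha\le\sum_{j\ge i}z_j\Big\},$$

a set which contains $\pi$.

Theorem 2 of Weber and Weiss (1990) gives (2) when every solution of (3) tends to $\pi$. They found a counterexample to (2) with four states, and showed in 1991 that their hypothesis always holds with three. Verloop (2016) extended the theorem to several classes of projects and to other priority rules. Gast, Gaujal and Yan (2023) proved that $\varepsilon_n$ is exponentially small if the attraction is uniform and $\pi$ is interior to $C_i$. Both extensions assume a global attractor. Hong, Xie, Chen and Wang (2023), (2024a), (2024b) dispense with it, but do so by changing the policy.

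We keep the index policy and ask how far the hypothesis can be weakened. There is an exact answer if optimality is required to survive small disturbances. Suppose that at each integer time an adversary, who sees the past and may randomize, can change the states of at most $\delta n$ projects. Let $\varepsilon_n(\delta)$ be the largest amount, over adversaries and initial states, by which the long-run expected reward per project of the index policy falls short of $r(\alpha)$. It is non-decreasing in $\delta$, and $0\le\varepsilon_n\le\varepsilon_n(\delta)$.

**Definition.** *The index policy is robustly optimal if $\varepsilon_n(\delta_n)\to0$ whenever $\delta_n\to0$.*

Robust optimality implies (2). Section 2 prepares some estimates. Section 3 contains the main result, a necessary and sufficient condition for robust optimality. Section 4 gives a simpler sufficient test and a rate of convergence. Section 5 shows that global attraction is not necessary for (2), and that local attraction is not sufficient.

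The idea that rare fluctuations choose between attractors is due to Freidlin and Wentzell (1984). Borkar and Sundaresan (2012) developed it for mean-field jump processes whose limit sets fall into finitely many classes. Our notion of balance adapts the max-balance of Schneider and Schneider (1991). Puhalskii (2021) used max-balance to identify the rate function of invariant measures when the attracting points form a locally finite set. We make no finiteness assumption and do not need the balanced function to be unique. The new step is a converse: an arbitrarily weak adversary can exploit *any* balanced function.

## 2. The loss function and the action

The shortfall in the rate of reward at $z$ is

$$c(z)=r(\alpha)-\sum_j\{y_j(z)g(j,1)+(z_j-y_j(z))g(j,2)\}.$$

Take $\nu=\nu(i)$ in (1), and let $d_j$ be the absolute difference of the two terms in the maximum. Thus $d_i=0$. Define the *loss*

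$$\ell(z)=\sum_{j<i}d_jy_j(z)+\sum_{j>i}d_j(z_j-y_j(z)).$$

It is continuous, non-negative and zero on $C_i$. Call the problem *regular* if $d_j>0$ for all $j\ne i$. In that case $\ell>0$ outside $C_i$.

**Lemma 1.** *We have $c=\ell+f\cdot F$. Consequently $c$ and $\ell$ have the same upper and lower time averages along any solution of (3), and $\varepsilon_n=\int\ell\,d\mu_n$ for a stationary law $\mu_n$ of $Z_n$.*

*Proof.* Weight the two terms of (1) by $y_j(z)$ and $z_j-y_j(z)$, and sum over $j$. This gives

$$r(\alpha)-c(z)+\nu(1-\alpha)+f\cdot F(z)=\gamma(\nu)-\ell(z).$$

At $\pi$ the functions $c$, $F$ and $\ell$ all vanish, so the constants cancel. Finally, $F$ has average zero along every solution of (3) and under every stationary law of $Z_n$. ∎

For $p\in\mathbb R^k$, and $v$ with coordinate sum zero, put

$$H(z,p)=\sum_{j\ne l}\lambda_{jl}(z)(e^{p_l-p_j}-1),\qquad L(z,v)=\sup_p\{p\cdot v-H(z,p)\}.$$

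The formula for the conjugate of a sum (Rockafellar (1970), Theorem 16.4) gives

$$L(z,v)=\min\Big\{\sum_{j\ne l}\chi(J_{jl},\lambda_{jl}(z)):\ J\ge0,\ \sum_{j\ne l}J_{jl}e_{jl}=v\Big\}.\tag{4}$$

Here $\chi(J,\lambda)=J\log(J/\lambda)-J+\lambda$, with $\chi(0,\lambda)=\lambda$ and $\chi(J,0)=\infty$ for $J>0$. So $L\ge0$, with equality exactly when $v=F(z)$.

The *action* of an absolutely continuous path $\psi$ in $\Delta$ is $I(\psi)=\int L(\psi,\dot\psi)\,dt$. Other paths have infinite action. Let $S(x,y)$ be the infimum of the action over paths from $x$ to $y$ of duration 1. Let $V(x,y)$ be the infimum over all finite durations.

A sequence of laws $\mu_n$ on a compact space has *rate function* $W$ if $W$ is lower semicontinuous and, for Borel sets $A$,

$$-\inf_{{\rm int}\,A}W\le\liminf n^{-1}\log\mu_n(A)\le\limsup n^{-1}\log\mu_n(A)\le-\inf_{\bar A}W.$$

Since the $\lambda_{jl}$ are bounded and continuous, the following upper bound applies.

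**Proposition** (see Dupuis, Ellis and Weiss (1991), Theorem 1.1). *For each $T$ and $s$, the paths on $[0,T]$ of action at most $s$ form a compact set. If $Z_n(0)=x_n\to x$, then for every closed set $\mathcal F$ of paths on $[0,T]$,*

$$\limsup n^{-1}\log P(Z_n\in\mathcal F)\le-\inf\{I(\psi):\psi\in\mathcal F,\ \psi(0)=x\}.$$

In particular $Z_n$ converges in probability to the solution of (3) on bounded intervals. Also the infimum defining $S$ is attained, and $S(x,y)=0$ exactly when $y=\Phi_1x$.

The matching lower bound needs care, because a transition may be possible under only one action. Its rate then vanishes on part of the interior of the simplex. Write $z_*=\min_jz_j$ and $\Delta^\circ=\{z:z_*>0\}$. Let $\bar z$ be the uniform vector, and put $z^\epsilon=(1-\epsilon)z+\epsilon\bar z$. The letter $C$ denotes a constant which may change from line to line.

In each state $j$ choose an action applied to at least half of the mass $z_j$. Irreducibility of the resulting policy shows that

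$$\text{for each } z \text{ there is a strongly connected graph on whose edges } \lambda_{jl}(z)\ge z_j/C.\tag{5}$$

Along a solution of (3) the set of positive coordinates cannot shrink. By (5) it cannot remain equal to a proper subset over an interval of time. Hence $\Phi_t(\Delta)\subset\Delta^\circ$ for $t>0$.

**Lemma 2.**

(a) *For $z\in\Delta^\circ$, $L$ is jointly continuous in $(\alpha,z,v)$, and $L(z,v)\le C|v-F(z)|^2/z_*$. For bounded $v$ we also have $L(z,v)\le C(1+\log(1/z_*))$.*

(b) *$S$ and $V$ are bounded and continuous on $\Delta\times\Delta$, with moduli of continuity independent of $\alpha$.*

(c) *Let $\psi$ have finite action on $[0,T]$, and let $\eta>0$. For all small $\epsilon$ there is a piecewise linear path in $\Delta^\circ$ from $\psi(0)^\epsilon$ to $\psi(T)^\epsilon$, of duration $(1-\epsilon)T$ and action at most $I(\psi)+\eta$.*

*Proof.* (a) Let $\omega=\max_jp_j-\min_jp_j$. Some edge of the graph in (5) has $p_l-p_j\ge\omega/k$. Therefore

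$$p\cdot v-H(z,p)\le\omega|v-F(z)|-C^{-1}z_*(e^{\omega/k}-1-\omega/k).$$

Maximizing over $\omega$ gives both bounds. The inequality also confines the supremum defining $L$ to a locally bounded range of $\omega$, which gives continuity.

(b) By (a), the route from $x$ to $y$ along two segments through $\bar z$, each of duration $\frac12$, has bounded action. If $|x-x'|\le\epsilon$, the route from $x$ to $x'$ along two segments through $x^\epsilon$, each of duration $\epsilon$, has action $O(\epsilon\log(2/\epsilon))$. This proves the claim for $V$.

For $S$ we make time for such connections by running the given path $\theta$ times faster, where $\theta=1+O(\epsilon)$. We have

$$\chi(\theta J,\lambda)/\theta\le\chi(J,\lambda)+J\log\theta,\qquad J\le\chi(J,\lambda)+(e-1)\lambda.$$

By (4), the change of speed adds at most $C(1+I(\psi))\log\theta$ to the action. No constant here depends on $\alpha$.

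(c) We first show that

$$L(z',v)\le2kL(z,v)+C_R\qquad\text{if } |z-z'|\le Rz'_*.\tag{6}$$

Any $j$ can be joined to any $l\ne j$ by at most $k$ edges whose rates at $z'$ are at least $\lambda_{jl}(z)/C_R$. If $\lambda_{jl}(z')\ge\lambda_{jl}(z)/2$, use the direct edge. Otherwise the Lipschitz property gives $\lambda_{jl}(z)\le C_Rz'_*$, and we use (5) at $z'$.

If $s=p_l-p_j\ge0$, then $p$ increases by at least $s/k$ along one of these edges. So $\lambda_{jl}(z)e^{s/k}\le C_R(H(z',p)+C)$. Use $e^{s/2k}\le\theta e^{s/k}+1/\theta$ with $\theta$ small, and sum over $j,l$. The result is $2kH(z,p/2k)\le H(z',p)+C_R$, and taking conjugates proves (6).

The path $t\mapsto\psi(t/(1-\epsilon))^\epsilon$ has action $(1-\epsilon)\int_0^TL(\psi^\epsilon,\dot\psi)\,dt$. By (4), $L$ is upper semicontinuous in $z$. By (6) with $R=k$, the integrand has an integrable bound. Fatou's lemma makes the action at most $I(\psi)+\eta/2$ for small $\epsilon$.

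Call this new path $\phi$, and let $\phi_N$ be its linear interpolation on the $N$th dyadic partition. By (a), $L(\phi_N,\dot\phi_N)\to L(\phi,\dot\phi)$ almost everywhere. By (6) and Jensen's inequality, $L(\phi_N,\dot\phi_N)$ is at most a constant plus $2k$ times the dyadic averages of $L(\bar z,\dot\phi)$. The last function is integrable, again by (6). The integrands are thus uniformly integrable, and $I(\phi_N)\to I(\phi)$. ∎

Let $p_n(x,\cdot)$ be the law of $Z_n(1)$ given $Z_n(0)=x$.

**Lemma 3.** *If $x_n\to x$, then $p_n(x_n,\cdot)$ has rate function $S(x,\cdot)$.*

*Proof.* The upper bound follows from the proposition. For the lower bound fix $y$, a neighbourhood of $y$, and $\eta>0$. Follow (3) for time $\epsilon/2$, move linearly to $x^\epsilon$ in time $\epsilon/2$, and then use the approximation in Lemma 2(c) to an optimal path from $x$ to $y$. For small $\epsilon$ this route ends in the neighbourhood at time 1 and has action at most $S(x,y)+2\eta$.

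The process follows the first part of the route with probability tending to 1. The rest consists of finitely many segments in $\Delta^\circ$. Consider one, with velocity $v$. At any of its points take a minimizer $J$ in (4). On a sufficiently small ball $B$ about that point, the least and greatest rates $\lambda^-_{jl}$ and $\lambda^+_{jl}$ satisfy

$$\sum_{j\ne l}\{J_{jl}\log(J_{jl}/\lambda^-_{jl})-J_{jl}+\lambda^+_{jl}\}\le\inf_BL(\cdot,v)+\eta.$$

By compactness we can divide the segment into pieces, each starting within half a radius of the centre of such a ball. We can also make the duration $\tau$ of each piece so short that $\tau\sum J_{jl}$ is less than a quarter of that radius.

During a piece require exactly $N_{jl}=\lfloor n\tau J_{jl}\rfloor$ jumps of each type. If the process begins close enough to the route, it stays in $B$ whatever their order, and is displaced by $\tau v+O(1/n)$. This event has probability at least

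$$\prod_{j\ne l}e^{-n\tau\lambda^+_{jl}}(n\tau\lambda^-_{jl})^{N_{jl}}/N_{jl}!\,.$$

Multiply over the pieces and use Stirling's formula. The neighbourhood is reached at time 1 with probability at least $\exp\{-n(S(x,y)+3\eta+o(1))\}$. ∎

## 3. A necessary and sufficient condition for robust optimality of the index policy

Let $W$ be a continuous function on $\Delta$ with minimum 0. Call an ordered pair $(x,y)$ of points of $\Delta$ a *step*, and call

$$h(x,y)=W(x)+S(x,y)$$

its *height*. If $x$ is occupied with probability about $e^{-nW(x)}$, the step is taken with frequency about $e^{-nh(x,y)}$. In equilibrium each step must be undone as often as it is taken. This motivates the following definition.

**Definition.** *$W$ is balanced if, for every step $(x,y)$ and every $\eta>0$, there is a finite sequence of steps from $y$ back to $x$, each of height at most $h(x,y)+\eta$. The set $E$ consists of the points at which some balanced function vanishes.*

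The set $E$ depends only on the functions $\lambda_{jl}$. Lemma 4 will show that it is not empty. Put

$$\Lambda^+=\sup_{x\in E}\limsup_{T\to\infty}\frac1T\int_0^T\ell(\Phi_tx)\,dt,\qquad \Lambda^-=\inf_{x\in E}\liminf_{T\to\infty}\frac1T\int_0^T\ell(\Phi_tx)\,dt.$$

**Theorem 1.** *In the model of Section 1, for every $k$ and $\alpha$,*

$$\Lambda^-\le\liminf_n\varepsilon_n\le\limsup_n\varepsilon_n\le\Lambda^+,\tag{7}$$

$$\lim_{\delta\downarrow0}\liminf_n\varepsilon_n(\delta)=\lim_{\delta\downarrow0}\limsup_n\varepsilon_n(\delta)=\Lambda^+.\tag{8}$$

*Hence the index policy is robustly optimal if and only if every solution of (3) which starts in $E$ has time-average reward $r(\alpha)$. In that case conjecture (2) is true.*

If all solutions tend to $\pi$ then $\Lambda^+=0$, so this contains the theorem of Weber and Weiss.

We need two lemmas. A *$\delta$-disturbed chain* is a Markov chain whose transition consists of a draw from $p_n$, followed by a displacement of at most $\delta$.

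**Lemma 4.** *Let $\mu_n$ be a stationary law of a $\delta_n$-disturbed chain, where $\delta_n\to0$. Every subsequence has a further subsequence along which $\mu_n$ has a balanced rate function $W$, satisfying*

$$W(y)=\min_x\{W(x)+S(x,y)\},\tag{9}$$

*and converges weakly to a $\Phi_1$-invariant law carried by $\{W=0\}$.*

*Proof.* On a compact metric space any sequence of laws has a subsequence with a rate function (Dembo and Zeitouni (1998), Lemma 4.1.23). Call this function $W$; its minimum is 0. We may also assume weak convergence, and the limit is carried by $\{W=0\}$.

Displacements tending to zero do not affect Lemma 3. Let $M_n$ be the joint law of two successive states in equilibrium. Apply Lemma 3 and the continuity of $S$ to products of small balls. By compactness, $M_n$ has rate function $h(x,y)$.

Both marginals of $M_n$ are $\mu_n$. This gives (9), and so $W$ is continuous. Since $M_n$ concentrates on the graph of $\Phi_1$, it also shows that the weak limit is invariant.

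To prove balance, partition $\Delta$ into $N$ cells with non-empty interiors. Take them so small that $h$ varies by less than $\eta/4$ on each product of cells. For large $n$, all cells $A,A'$ and all $(x,y)\in A\times A'$,

$$|n^{-1}\log M_n(A\times A')+h(x,y)|<\eta/3.\tag{10}$$

The numbers $M_n(A\times A')$ form a circulation on the cells: the flow into any collection of cells equals the flow out.

Fix a step $(x,y)$. If its ends share a cell, the step $(y,x)$ provides the return. Otherwise let $\varphi>0$ be the flow from the cell of $x$ to that of $y$. Consider the cells reachable from that of $y$ along edges carrying at least $\varphi/N^2$. If the cell of $x$ were not among them, this collection would have inflow at least $\varphi$ and outflow less than $\varphi$. So such edges lead back to the cell of $x$. Choose a point in each intervening cell. By (10), for large $n$ the resulting steps have height at most $h(x,y)+\eta$. ∎

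The next lemma describes what the adversary can do. By small displacements it can turn $p_n$ *exactly* into any law with nearly the same exponential rates.

**Lemma 5.** *For each $\delta>0$ there is an $\eta>0$ with the following property. Let $X\subset\Delta$ be finite and $\eta$-dense, and let $x_n\to x$. Let $Q_n$ be laws on $X$ such that, for large $n$,*

$$|n^{-1}\log Q_n(y)+S(x,y)|\le\eta\qquad(y\in X).$$

*Then for large $n$ the laws $P_n=p_n(x_n,\cdot)$ and $Q_n$ have a coupling in which the two points are never more than $\delta$ apart.*

*Proof.* The function $S(x,\cdot)$ has no local minimum other than $\Phi_1x$. To see this, suppose $S(x,z)>0$ and let $\psi$ be an optimal path. Let $t_0$ be the first time by which all its action has been spent, so that $z=\Phi_{1-t_0}\psi(t_0)$. As $t\uparrow t_0$, the points $\Phi_{1-t}\psi(t)$ tend to $z$ and are reached with strictly less action.

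Call $z$ *remote* if $|z-\Phi_1x|\ge\delta/2$. By continuity and compactness there is a $\sigma>0$, independent of $x$, such that each remote $z$ has a point $y$ with

$$|y-z|<\delta/2,\qquad S(x,y)\le S(x,z)-\sigma.\tag{11}$$

Choose $\eta<\min(\delta/2,\sigma/8)$ so that $S$ changes by less than $\sigma/8$ when its second argument moves by at most $\eta$. Write $B(y,s)$ for the closed ball of radius $s$ about $y$. For large $n$, each of the two laws $R=P_n$ and $R=Q_n$ satisfies

$$R(\{z\})\le e^{-n(S(x,z)-\sigma/4)},\qquad R(B(y,\delta/2))\ge e^{-n(S(x,y)+\sigma/4)}$$

for all $y,z\in\Delta$. For $Q_n$ this follows from the hypothesis. For $P_n$ it follows from Lemma 3 and a finite covering by small balls.

By (11), the mass of a remote point $z$ under either law is at most $e^{-n\sigma/2}$ times the mass of $B(z,\delta)$ under the other. Each law has only polynomially many atoms. Write $A^\delta=\bigcup_{z\in A}B(z,\delta)$. For large $n$, and every set $A$ of remote points, we obtain

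$$P_n(A)\le Q_n(A^\delta),\qquad Q_n(A)\le P_n(A^\delta).\tag{12}$$

Now suppose $A$ contains a point which is not remote. Then $D=\Delta\setminus A^\delta$ consists of remote points, and $D^\delta$ is disjoint from $A$. By (12),

$$1-Q_n(A^\delta)=Q_n(D)\le P_n(D^\delta)\le1-P_n(A).$$

So $P_n(A)\le Q_n(A^\delta)$ for every $A$. This is the condition of Strassen (1965) for the required coupling to exist. For finitely supported laws it is an instance of the max-flow min-cut theorem. ∎

*Proof of Theorem 1.* Put

$$c_n(x)=\mathbb E_x\int_0^1c(Z_n(t))\,dt,\qquad\bar c(x)=\int_0^1c(\Phi_tx)\,dt.$$

By the law of large numbers, $c_n-\bar c\to0$ uniformly.

The adversary faces a finite Markov decision problem with the average criterion, so it has an optimal stationary rule (Puterman (1994), Theorem 9.1.8). Thus $\varepsilon_n(\delta)=\int c_n\,d\mu_n$ for a stationary law $\mu_n$ of some $\delta$-disturbed chain. The same representation holds for $\varepsilon_n$, with $\delta=0$.

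Let $\delta_n\to0$, and pass to a subsequence as in Lemma 4, with weak limit $m$. By invariance, for every positive integer $N$,

$$\lim_n\int c_n\,d\mu_n=\int\bar c\,dm=\int\Big(\frac1N\int_0^Nc(\Phi_tx)\,dt\Big)m(dx).$$

The support of $m$ lies in $E$. Let $N\to\infty$. Lemma 1 and Fatou's lemma place the limit between $\Lambda^-$ and $\Lambda^+$. This proves (7). By a diagonal choice of $\delta_n$ it also proves $\lim_{\delta\downarrow0}\limsup_n\varepsilon_n(\delta)\le\Lambda^+$.

It remains to show that $\liminf_n\varepsilon_n(\delta)\ge\Lambda^+$ for each $\delta>0$. Fix a balanced $W$ and a point $x_0$ with $W(x_0)=0$. Let $a$ be the upper time average of $c$ along the solution from $x_0$. We construct a chain on a finite set whose average shortfall is nearly $a$, and let the adversary imitate it.

Take $\eta$ from Lemma 5, applied with $\delta/2$, and let $0<\theta<\eta/4$. Choose a finite $\eta$-dense set $X$. Make it so fine that rounding arguments to their nearest points in $X$ changes $h$, $S$ and $\bar c$ by less than $\theta$. We use two kinds of closed walk in $X$.

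First, take any step $e\in X\times X$. By balance and rounding, $e$ lies on a closed walk $\Gamma_e$ whose steps have height at most $h(e)+2\theta$.

Secondly, balance implies $W(y)\le h(x,y)$, since any step leaving $y$ has height at least $W(y)$. So all the steps $(\Phi_jx_0,\Phi_{j+1}x_0)$, $j=0,1,\dots$, have height zero. Rounding them gives an infinite walk in $X$ with heights at most $\theta$. Each initial part of this walk splits into simple cycles and fewer than $|X|$ remaining steps. Hence there is a cycle $\Gamma_0$, with heights at most $\theta$, on which the mean of $\bar c$ is at least $a-\theta$.

Send a flow $e^{-nh(e)}$ round each $\Gamma_e$, and a flow $n$ round $\Gamma_0$. Let $\varphi_n(x,y)$ be the total flow on the step $(x,y)$, and put $\varphi_n(x)=\sum_y\varphi_n(x,y)$. Then, with $C$ independent of $n$,

$$e^{-nh(x,y)}\le\varphi_n(x,y)\le Cn\,e^{-n(h(x,y)-2\theta)}.$$

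Since $0\le\min_{y\in X}S(x,y)\le\theta$, it follows that

$$e^{-n(W(x)+\theta)}\le\varphi_n(x)\le Cn\,e^{-n(W(x)-2\theta)}.$$

The transition matrix $Q_n(x,y)=\varphi_n(x,y)/\varphi_n(x)$ therefore satisfies

$$|n^{-1}\log Q_n(x,y)+S(x,y)|\le3\theta+o(1)\le\eta$$

for large $n$. As $\varphi_n$ is a circulation, $Q_n$ has a stationary law proportional to $\varphi_n(x)$. The flow round $\Gamma_0$ tends to infinity while the others are at most 1. So this law tends to the uniform law on $\Gamma_0$.

Represent each $x\in X$ by a nearest possible state $x^{(n)}$ of $Z_n$. If a unit interval begins at $x^{(n)}$, the adversary observes the state at its end. It draws $y$ from the conditional law, given that state, in the coupling of $p_n(x^{(n)},\cdot)$ with $Q_n(x,\cdot)$. It then moves the system to $y^{(n)}$. For large $n$ the displacement is at most $\delta/2+O(1/n)\le\delta$.

The states after disturbance now follow $Q_n$ exactly. Starting them in the stationary law gives $\liminf_n\varepsilon_n(\delta)\ge a-\theta$. Let $\theta\downarrow0$ and take the supremum over $W$ and $x_0$. This proves (8). The last assertions of the theorem follow from (8) and Lemma 1. ∎

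## 4. A test for optimality and the rate of convergence

Suppose that $\pi$ is locally asymptotically stable, with basin of attraction $\mathcal B$. Define the cost of escape and the greatest cost of return by

$$\rho=\min_{y\notin\mathcal B}V(\pi,y),\qquad\kappa=\max_{x\in\Delta}V(x,\pi),$$

where $\rho=\infty$ if $\mathcal B=\Delta$. These correspond to the radius and coradius of Ellison (2000), and part (a) below adapts his argument.

**Theorem 2.** *Suppose that $\pi$ is locally asymptotically stable.*

(a) *If $\kappa<\rho$, the index policy is robustly optimal.*

(b) *Suppose also that $\pi$ is interior to $C_i$. If $\kappa<\rho$, or if the problem is regular and $\Lambda^+=0$, then $\varepsilon_n$ tends to zero exponentially fast.*

The case $\rho=\infty$ of (b) recovers the continuous-time result of Gast, Gaujal and Yan (2023).

*Proof.* (a) Choose $b$ with $\kappa<b<\rho$, and put $\eta=(b-\kappa)/4$. Let $D=\{y:V(\pi,y)\ge b\}$. Let $U$ be an open ball about $\pi$ on whose closure $V(\pi,\cdot)<\eta$. Consider any $\delta_n$-disturbed chains with $\delta_n\to0$. By Lemma 3 and the continuity of $S$, a fixed number of their steps has rate function $\sum_jS(x_{j-1},x_j)$, which we call the cost.

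Reaching $D$ from $U$ costs at least $b-\eta$. The compact set $\{V(\pi,\cdot)\le b\}\setminus U$ lies in $\mathcal B$, so some $\Phi_{N_0}$ maps it into $U$. Remaining in it for $N_0$ steps therefore has a positive least cost, and remaining for sufficiently many steps costs more than $b$. Thus, for large $n$, an excursion from $U$ reaches $D$ with probability at most $e^{-n(b-2\eta)}$.

A path ending at $\pi$ may rest there at no cost. By compactness there is an $N$ such that, for large $n$, the chain enters $U$ within $N$ steps from any state with probability at least $e^{-n(\kappa+\eta)}$. The mean time to reach $U$ is then at most $Ne^{n(\kappa+\eta)}$. Decomposing a stationary law into excursions from $U$ gives

$$\mu_n(D)\le Ne^{n(\kappa+\eta)}e^{-n(b-2\eta)}=Ne^{-n\eta}.\tag{13}$$

Every weak limit of $\mu_n$ is therefore a $\Phi_1$-invariant law on $\mathcal B$, and so is the point mass at $\pi$. As in the proof of Theorem 1, $\varepsilon_n(\delta_n)\to\bar c(\pi)=0$.

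(b) By Lemma 1, $\varepsilon_n\le C\mu_n(\Delta\setminus{\rm int}\,C_i)$. It suffices to show that the zero set $G$ of any rate function obtained from these $\mu_n$ in Lemma 4 is $\{\pi\}$.

We first show that $G\subset\mathcal B$. If $\kappa<\rho$ this follows from (13). Under the other hypothesis, suppose $x\in G\setminus\mathcal B$. The time averages of the solution from $x$ have a limit point $m$, which is an invariant law on $\Delta\setminus\mathcal B$ with $\int\ell\,dm=0$. By regularity, solutions starting in its support stay in $C_i$. On $C_i$ equation (3) is linear in $z-\pi$ and is stable. These solutions therefore tend to $\pi$, a contradiction.

By (9), $G\subset\Phi_1(G)$, and hence $G\subset\Phi_j(G)$ for all $j$. Compact subsets of $\mathcal B$ are attracted uniformly, so $G=\{\pi\}$. ∎

Both costs can be bounded without solving the non-linear equation (3). Let $a_j(t)$ be the probability that a single project, started in $j$ and run under the relaxed policy, is active at time $t$.

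**Lemma 6.**

(a) *If the two actions permit the same transitions, then*

$$\kappa\le\Big(\max_{j,a,a'}\sum_{l\ne j}\chi(q^a_{jl},q^{a'}_{jl})\Big)\max_j\int_0^\infty|a_j(t)-\alpha|\,dt.$$

(b) *Suppose $\pi$ is interior to $C_i$ and locally asymptotically stable. If $u$ is continuously differentiable and $H(z,\nabla u(z))\le0$ on $C_i$, then $\rho\ge\min_{\partial C_i}u-u(\pi)$. There is such a $u$ which is a positive definite quadratic form in $z-\pi$.*

*Proof.* (a) Let $z(t)$ be the distribution of a project with initial law $x$ under the relaxed policy. Then $z(t)\to\pi$. Use the flows of that policy as $J$ in (4). Both policies fill the states from the top, so the mass on which their actions differ is $|\sum_jx_ja_j(t)-\alpha|$. The function $\chi$ is convex and homogeneous, and hence subadditive. Thus $L(z,\dot z)$ is at most this mass times the first factor in the bound. Now integrate and use the continuity of $V$.

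(b) A path from $\pi$ to a point outside $\mathcal B$ can be continued at no cost until it has met $\partial C_i$. Before it first does so, $L(\psi,\dot\psi)\ge\nabla u\cdot\dot\psi$. This gives the bound. Finally take a quadratic Lyapunov function $u_0$ with $\nabla u_0\cdot F\le-|z-\pi|^2$ on $C_i$. Then $H(z,\theta\nabla u_0)\le(-\theta+C\theta^2)|z-\pi|^2\le0$ for small $\theta>0$. ∎

## 5. Optimality of the index policy without a global attractor

Consider a project which moves round the cycle $1\to2\to3\to4\to1$. Every rate is 1, except that a passive project leaves state 2 at rate $1+K$. We take $K=10^{20}$, so that crude estimates will suffice. The rewards are

$$g(\cdot,1)=(-1,0,0,0),\qquad g(\cdot,2)=(0,0,-1,-2).$$

**Theorem 3.** *This project is indexable. For every $\alpha\in(\frac34,1)$, $\pi$ is the only equilibrium of (3) and is locally asymptotically stable. There are non-empty open intervals $\mathcal I_1,\mathcal I_2\subset(\frac34,1)$, on each of which a non-empty open set of initial points is not attracted to $\pi$, such that:*

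(a) *for $\alpha\in\mathcal I_1$ the index policy is robustly optimal and $\varepsilon_n$ is exponentially small;*

(b) *for $\alpha\in\mathcal I_2$ we have $\liminf\varepsilon_n>0$.*

Hong et al. (2024a) give discrete-time examples which are locally stable but have no global attractor. Theorem 3 shows that in this situation Whittle's conjecture can go either way, even for a single type of project.

We begin with the elementary assertions. In states 1, 3 and 4 the action does not affect the motion, so their indices are $-1$, 1 and 2. In state 2, equation (1) reads

$$\gamma=\max\{f_3-f_2,\ \nu+(1+K)(f_3-f_2)\}.$$

Passivity is therefore optimal exactly when $\nu+K\gamma(\nu)\ge0$. Since $\gamma$ is non-decreasing and $\gamma(0)=0$, the index of state 2 is 0.

Put $\beta=1-\alpha\in(0,\frac14]$. We may take $i=1$, the problem is regular, and $\pi$ is uniform. Also $C_1=\{z_1\ge\beta\}$. The passive mass in state 2 is $\zeta=\min\{z_2,(\beta-z_1)^+\}$, and (3) becomes

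$$\dot z_1=z_4-z_1,\quad\dot z_2=z_1-z_2-K\zeta,\quad\dot z_3=z_2-z_3+K\zeta,\quad\dot z_4=z_3-z_4.\tag{14}$$

At an equilibrium $z_1=z_3=z_4\ge z_2$. Hence $z_1\ge\frac14$, $\zeta=0$ and $z=\pi$. On $C_1$ the linear equation has eigenvalues $-2$ and $-1\pm\sqrt{-1}$. For $\beta<\frac14$ the point $\pi$ is interior to $C_1$, and is thus locally asymptotically stable.

Call a non-empty compact set $N$ a *trap* if $\pi\notin N$ and $\Phi_T(N)\subset{\rm int}\,N$ for some positive integer $T$. No point of a trap is attracted to $\pi$. A trap remains one after a small change of $\beta$ within $(0,\frac14]$.

**Lemma 7.** *For $\beta=\frac14$ there is a trap whose interior is entered by solutions starting arbitrarily near $\pi$.*

*Proof.* In this proof $\varpi$ denotes the number $3.14\ldots$. Put $x=z_1-\frac14$, $w=z_1+z_3-\frac12$ and $\xi=e^tx$. From (14),

$$\ddot\xi+\xi=e^tw,\qquad\dot w=-2w+K\zeta,\qquad z_2=\tfrac14-w-e^{-t}\dot\xi.\tag{15}$$

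Let $\Sigma=\{z:x=0,\ \dot x<0,\ w\ge0\}$, and call $s=-\dot x$ the *speed* of a point of $\Sigma$. Set $A=10^6$, $s_0=1/(16A)$ and $\sigma=\min(s,s_0)$. We claim that a solution leaving $\Sigma$ with speed $s$ returns after a time between $\varpi$ and $5\varpi/2$, with $w>0$ and with speed at least $2\sigma$.

The function $e^{2t}w$ is non-negative and non-decreasing, and

$$\xi(t)=-s\sin t+\int_0^t\sin(t-u)\,e^uw(u)\,du.$$

So $\xi$ has a first positive zero $t_1\le\varpi$.

Suppose that $e^uw(u)\le A\sigma$ throughout $[0,t_1]$. For $t\le\min(t_1,1/A)$ we then have $\xi(t)\le-\sigma t/3$ and $\dot\xi(t)\le\sigma$. Hence $t_1>1/A$. On $[0,1/A]$ we get $-x\ge\sigma t/4$ and, by (15), $z_2\ge\frac18$. Thus $\zeta\ge\sigma t/4$ there. Integrating the equation for $w$ gives, at $t=1/A$,

$$e^tw\ge K\sigma/(10A^2)=10A\sigma,$$

a contradiction. So $e^uw(u)>A\sigma$ for some $u\le t_1$. It follows that $w_1:=w(t_1)\ge e^{-2\varpi}A\sigma$.

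Restart the clock at $t_1$, and let $v\ge0$ be the value of $\dot x$ there. The solution of (15) with $\zeta=0$ is

$$\xi(t)=v\sin t+w_1\int_0^t\sin(t-u)e^{-u}\,du=v\sin t+\tfrac12w_1(e^{-t}+\sin t-\cos t).$$

It is positive on $(0,\varpi]$ and negative at $3\varpi/2$. Between $\varpi$ and $3\varpi/2$ it has $\dot\xi\le-w_1/2$. Until its first positive zero it is the true solution, since $\zeta=0$ when $x\ge0$. The return therefore has $w>0$ and speed at least $\frac12e^{-7\varpi/2}A\sigma>2\sigma$. This proves the claim.

Let $O$ be the set of points whose solutions meet $\Sigma$. The point $\pi$ is in the closure of $O$ but not in $O$. Let $N_0$ be the union of the arcs of duration 8 which start in $\Sigma$ with speed at least $s_0$. This set is compact. By the claim it is forward invariant and contained in $O$.

A solution starting in $O$ eventually crosses $\Sigma$ transversally, with $w>0$ and speed greater than $s_0$. Nearby solutions do the same. So $O$ is open, and each of its compact subsets is carried into $N_0$ in bounded time. Any compact neighbourhood of $N_0$ inside $O$ is the required trap. ∎

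The next lemma follows an argument of Fathi, Figalli and Rifford (2009). We use a case of Ferry's lemma, which is their Lemma A.3: *if a real function on a subset of the plane satisfies $|u(x)-u(y)|\le C|x-y|^2$, then its range has Lebesgue measure zero.*

**Lemma 8.** *If (14) has no trap, then $\kappa=0$.*

*Proof.* The continuous function $u=V(\cdot,\pi)$ is non-decreasing along solutions. Let $R$ be the set of recurrent points, that is, points lying in their own $\omega$-limit sets. Then $u$ is constant along solutions starting in $R$. Also $R$ lies in the compact set $\Phi_1(\Delta)\subset\Delta^\circ$.

For nearby $x,y\in R$, the path $\Phi_tx+(1-t)(y-x)$, $0\le t\le1$, joins $y$ to $\Phi_1x$. By Lemma 2(a) its action is at most $C|x-y|^2$. So $u(y)\le u(x)+C|x-y|^2$. By symmetry and boundedness, $|u(x)-u(y)|\le C|x-y|^2$ throughout $R$.

Every recurrent solution other than $\pi$ meets one of the countably many sets on which some coordinate takes a given rational value. These sets are two-dimensional, since $k=4$. Ferry's lemma shows that $u(R)$ has measure zero.

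Suppose $\kappa>0$, and choose $a\in(0,\kappa)\setminus u(R)$. Every $\omega$-limit set contains a recurrent point, so the limit of $u$ along any solution lies in $u(R)$. Each solution from $N=\{u\ge a\}$ therefore enters $\{u>a\}$ and stays there. By compactness they all do so by a common time. Thus $N$ is a trap. ∎

*Proof of Theorem 3.* (a) Equation (14) is a stable linear system with a forcing term of size at most $K\beta$. For small $\beta$ every solution eventually stays in $C_1$, and so tends to $\pi$. The set of $\beta$ for which a trap exists is open in $(0,\frac14]$, contains $\frac14$, and omits all small values. It therefore has a boundary point $\beta^*\in(0,\frac14)$. There is no trap at $\beta^*$, so $\kappa=0$ there by Lemma 8.

We claim that $\kappa\to0$ as $\beta\to\beta^*$. Take a fine finite net in $\Delta$. For each of its points, Lemma 2(c) gives a piecewise linear path in $\Delta^\circ$, from near that point to near $\pi$, with small action at $\beta^*$. By Lemma 2(a) these finitely many actions stay small for nearby $\beta$. Lemma 2(b) controls the adjustment of endpoints, and the claim follows.

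The rates on $C_1$ do not depend on $\beta$. Lemma 6(b) therefore gives $\rho\ge(\frac14-\beta)^2/C$, with $C$ independent of $\beta$. So $\kappa<\rho$ throughout a neighbourhood of $\beta^*$. That neighbourhood contains an open interval on which there is a trap, and Theorem 2 applies on this interval.

(b) Let $N$ and $T$ be the trap of Lemma 7 and its time. In the definition of $L$ take $p_j=\theta$ where $v_j>F_j(z)$, and $p_j=0$ elsewhere. This gives

$$\theta|v-F(z)|\le L(z,v)+C\theta^2\qquad(0<\theta\le1).$$

By Gronwall's inequality, paths of duration $T$ and small action stay close to solutions of (14). Hence there is a $b>0$ such that, for all $\beta$ near $\frac14$, every path of duration $T$ from $N$ with action at most $b$ ends in ${\rm int}\,N$.

By Lemmas 7 and 2(b), there is a point $x$ with $V(\pi,x)<b/4$ for all $\beta$, whose solution at $\beta=\frac14$ enters ${\rm int}\,N$. It still does so for all $\beta$ sufficiently near $\frac14$. Fix such a $\beta<\frac14$.

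By resting first at $\pi$ we obtain a path from $\pi$ to ${\rm int}\,N$ of action less than $b/4$, whose duration is a multiple $jT$ of $T$. Let $U$ be a sufficiently small ball about $\pi$, disjoint from $N$. For the stationary process and large $n$, Lemma 3 and the proposition give

$$\mu_n(U)e^{-nb/2}\le P(Z_n(0)\notin N,\ Z_n(jT)\in N)=P(Z_n(0)\in N,\ Z_n(jT)\notin N)\le je^{-n(b-o(1))}.$$

Thus $\mu_n(U)\to0$.

Any weak limit $m$ of $\mu_n$ is invariant under (14), by the law of large numbers, and is not the point mass at $\pi$. If $\int\ell\,dm=0$, solutions from its support would stay in $C_1$ and tend to $\pi$, forcing $m$ to be that point mass. So $\int\ell\,dm>0$ for every such $m$. Lemma 1 now gives $\liminf\varepsilon_n>0$. ∎

## 6. Conclusions

The global attractor hypothesis asks for good behaviour of every fluid solution. Theorem 1 shows that only the solutions starting in $E$ need be examined, and that for robust optimality none of these can be ignored. Its proof uses indexability only through Lemma 1. With $c$ in place of $\ell$, formulae (7) and (8) hold for any fixed priority ordering of the states.

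Necessity of $\Lambda^+=0$ has been proved for robust optimality only. For the undisturbed conjecture (2), we have shown that $\Lambda^+=0$ is sufficient and that $\Lambda^-=0$ is necessary. If $\Lambda^-=0<\Lambda^+$, disturbances of $o(n)$ projects can defeat the index policy, but our results do not decide what happens without them.

We give no general method for computing $E$. Theorem 2 and Lemma 6 provide a sufficient test which involves only a single project and the linear part of the fluid equation. The example of Section 5 was chosen to be checked by hand, and its intervals are not located explicitly. It would be useful to know how often, for moderate transition rates, the index policy is asymptotically optimal in spite of a second attractor.
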